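\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{The Price of Learning While Searching:\\
Information Bounds for the Parking Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driver wants to park close to a target and has to learn the law of the free lots during the drive. We bound what this costs her when the free lots form a general point process. Suppose that under each candidate law the expected distance to the next free lot, given the past, never exceeds $D$. We prove that for every prior the excess distance of the Bayes rule over the optimal rule of an informed driver, integrated over the position of the target, is at most $9D^2$ times the mutual information between the unknown parameter and the observed street. No Markov, smoothness or margin assumption is needed. A reverse inequality holds for a class of models with two gap lengths. We also construct a randomized rule that uses neither a model nor $D$. On every stationary street on which the distance to the next free lot has a finite second moment, its excess over the best threshold rule is $O(1/\ell)$, where $\ell$ is the distance from the start to the target. This requires neither mixing nor ergodicity, and the order $1/\ell$ is minimax optimal.
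\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 62L15; secondary: 60G55, 62B10, 68Q32.\\
{\itshape Keywords} & optimal stopping, parking problem, point process, regret, mutual information, aggregation.
\end{tabular}
\end{center}

\section*{Introduction}

A driver moves along a one-way street, sees the free parking lots one by one, and has to take one of them without turning back. Her cost is the distance between this lot and a target. If she does not know the law of the free lots, she has to infer it from the part of the street behind her. Ankirchner, Bernburg and Thiel \cite{ABT} treat this problem for a homogeneous Poisson process with a gamma prior on the intensity. They characterize the Bayes rule through an infinite system of differential equations, and they find numerically that it differs from the one-step-look-ahead rule.

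Two questions remain. How much does the driver lose by having to learn? And what can be said if the free lots are not Poisson, for instance because they come in clusters or because congestion varies along the street? In such models the state of the problem is a posterior distribution or the entire history, and one cannot expect to solve the dynamic programming equation. We address both questions without solving it.

Let $\Pi(y)$ be the \emph{price of learning} for a target at distance $y$ from the start: the expected cost of the Bayes rule minus that of a driver who is told the true law and stops optimally. Let $I(y)$ be the mutual information between the unknown parameter and the lots up to the first one beyond $y$. Suppose that under each candidate law the expected distance to the next free lot, given the past, is at most $D$. Our main result implies that for every prior
\begin{equation}\label{eq:intro}
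\int_0^\ell \Pi(y)\,dy\le 9D^2\, I(\ell).
\end{equation}
The bound is linear in the information, although for a single target the price can be of the order of its square root. If the candidate laws are stationary, we also get a bound at a fixed target. The Bayes rule then loses at most $9D$ times the information gained on the last stretch of length $2D$, compared with an informed driver whose street is shorter by $D$. For streets with two gap lengths whose predictive probabilities lie in $[\frac14,\frac34]$, we prove a reverse of \eqref{eq:intro}, up to a constant factor and boundary terms.

Our second result needs no model. Let $R$ be the distance from a fixed point to the next free lot. We give one explicit randomized rule whose excess cost over the best threshold rule is at most a constant times $\E[(R\wedge\ell)^2]/\ell$, on every stationary street with $\E R<\infty$ and target $\ell$. On renewal streets a threshold rule is optimal, so this bounds the price of learning for any prior on the gap law with $\E R<\infty$. We show that the order $1/\ell$ cannot be improved. We also show that, over all stationary streets, the best threshold rule cannot be replaced by the optimal rule.

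Both results come from solving the problem for all targets at once. A family of rules, one for each target, can be drawn as a staircase, and its total cost is the area between the staircase and the diagonal. Each gap between two free lots contributes a convex function of a single number to this area. One drive thus contains as many rounds of a learning problem as there are gaps. The distance cost is piecewise linear, but we show that the expected loss of a gap has enough curvature to give fast rates.

\textbf{Comparison with the literature. }
The parking problem goes back to \cite{MM}. See \cite{ST} for the Poisson version and \cite{Fer} for a textbook account. The Bayesian versions in \cite{Tam} (discrete time) and \cite{ABT} have one unknown parameter and concern the form of the optimal rule. The article \cite{ABT} admits more general costs than the distance, which is the only cost considered here. In \cite{AT} an inhomogeneous Poisson street is learned over independent drives, with a cumulative regret of logarithmic order. Here there is a single drive, and the gaps may be dependent.

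For other stopping problems with unknown law, \cite{KW} gives rules that are consistent for stationary ergodic data, without a rate. For scalar diffusions, \cite{CDS} improves on the square-root rate by assuming a margin condition. For the last-success problem with an unknown success probability bounded away from zero, \cite{Pai} finds a minimax regret of order $n^{-1/2}$. We are not aware of an earlier bound like \eqref{eq:intro} for the parking problem.

Bounds that are linear in the information are classical for logarithmic loss and for portfolios \cite{BaC,MF}, whereas general bounded losses give a square root \cite{MF}. We borrow several tools. The correspondence between a family of stopping problems and one monotone control problem is familiar from \cite{KS,BF}. Our aggregation follows Vovk's algorithm \cite{Vov} and the notion of stochastic mixability in \cite{vE}. The passage from optimality to an exponential inequality follows the argument for log-optimal portfolios \cite{BeC}. The new step is to prove that parking rules can be mixed in this sense, although a decision to stop cannot be undone. For the model-free rule we use the be-the-leader inequality \cite{KV} and, as in \cite{LSB}, linearly growing weights to avoid a logarithm. Averaging over the length of the observed past is a standard device in the prediction of stationary sequences; see, e.g., \cite{HJW}.

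\section{Model and main results}\label{sec:model}

The free lots, from now on simply \emph{lots}, are points $0<T_1<T_2<\dots$ with $T_i\to\infty$. A \emph{street} is a probability measure $P$ on the space of such sequences. We put $T_0=0$, denote the gaps by $X_i=T_{i+1}-T_i$ for $i\ge0$, and let $\cF_i=\sigma(T_1,\dots,T_i)$. A \emph{rule} is a random position $\tau=T_\nu$, where $\nu\ge1$ is a finite $(\cF_i)$-stopping time. For a target $y\ge0$ the value is
\[
V_P(y)=\inf_\tau \E_P|\tau-y|.
\]
In the notation of \cite{ABT}, $y=|S|$. Independent randomization does not change the value.

For real $t$ let $\sigma_t$ be the first lot strictly beyond $t$. Let $\cG_t$ be the $\sigma$-field generated by the lots up to and including $\sigma_t$. Families of rules $(\tau_y)$ are always measurable, in the sense that $\{(y,\omega):\tau_y\le T_i\}\in\mathcal B(\mathbb R)\otimes\cF_i$ for all $i$.

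A street is \emph{stationary} if for every $s>0$ the lots beyond $s$, shifted by $-s$, again have law $P$. In this case $V_P$ is non-increasing, because the driver may ignore the beginning of the street.

Fix $D>0$. The information bounds use the following condition on the gaps:
\begin{equation}\tag{G}\label{G}
\E_P[(X_i-a)^+\mid\cF_i]\le D\,P(X_i>a\mid\cF_i)\quad\text{a.s., for all } i\ge0,\ a\ge0.
\end{equation}
Our main theorem bounds the loss from acting optimally for a street $Q$ when the true street is $P$. Let $K(t)$ be the relative entropy of $P$ with respect to $Q$ on $\cG_t$. All logarithms are natural.

\begin{thm}\label{thm:main}
Let $P$ and $Q$ satisfy \eqref{G}, and let $(\tau_y^*)$ be a family such that $\tau_y^*$ is optimal under $Q$ for the target $y$. If $0\le u<v$ and $K(v)<\infty$, then
\[
\int_u^v\bigl(\E_P|\tau_y^*-y|-V_P(y)\bigr)\,dy\le 9D^2\bigl(K(v)-K(u-D)\bigr).
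\]
\end{thm}

A \emph{Bayesian model} consists of a measurable family of streets $(P_\theta)$ and a prior $\pi$. The Bayes rules are the optimal rules under $Q=\int P_\theta\,\pi(d\theta)$. The value of the informed driver and the price of learning are
\[
\bar V(y)=\int V_{P_\theta}(y)\,\pi(d\theta),\qquad \Pi(y)=V_Q(y)-\bar V(y).
\]
Let $I(t)$ be the mutual information between $\theta$ and $\cG_t$. It is the $\pi$-average of the relative entropies of $P_\theta$ with respect to $Q$ on $\cG_t$.

\begin{cor}\label{cor:bayes}
Suppose that every $P_\theta$ satisfies \eqref{G}. If $0\le u<v$ and $I(v)<\infty$, then
\begin{equation}\label{eq:bayes}
\int_u^v\Pi(y)\,dy\le 9D^2\bigl(I(v)-I(u-D)\bigr).
\end{equation}
If, moreover, every $P_\theta$ is stationary, $0<h\le\ell$ and $I(\ell)<\infty$, then
\begin{equation}\label{eq:point}
V_Q(\ell)\le \bar V(\ell-h)+9D^2\,\frac{I(\ell)-I(\ell-h-D)}{h}.
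\end{equation}
\end{cor}

\begin{cor}\label{cor:uniform}
Let $Q$ satisfy \eqref{G} and let $0<h\le\ell$. There is a randomized rule $\tau$ such that for every stationary street $P$ satisfying \eqref{G},
\[
\E_P|\tau-\ell|\le V_P(\ell-h)+9D^2K(\ell)/h .
\]
\end{cor}

We now drop \eqref{G}. On a stationary street write $R=T_1$. The \emph{threshold rule} with parameter $\beta\in[0,\ell]$ takes the first lot in $[\ell-\beta,\infty)$, and its cost for the target $\ell$ is $\E|R-\beta|$. For $i\ge1$ let $b_i>0$ be the unique solution of
\begin{equation}\label{eq:median}
\sum_{j=0}^{i-1}T_{j+1}(X_j-b_i)^+=\frac12\sum_{j=0}^{i-1}T_{j+1}X_j ,
\end{equation}
and let $\tau_y^\circ$ be the first lot $T_i$ with $T_i+b_i\ge y$. The \emph{weighted median rule} for the target $\ell$ draws $y$ from the density $2y/\ell^2$ on $[0,\ell]$, treats the point $\ell-y$ as the start of the street, and applies $\tau_y^\circ$.

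\begin{thm}\label{thm:free}
On every stationary street with $\E R<\infty$, and for every $\ell>0$, the weighted median rule $\tau$ satisfies
\[
\E|\tau-\ell|\le\min_{0\le\beta\le\ell}\E|R-\beta|+1000\,\frac{\E[(R\wedge\ell)^2]}{\ell}.
\]
If the street is a stationary renewal process, then the minimum equals $V_P(\ell)$.
\end{thm}

We have not optimized the constants. The next theorem shows in which sense the form of the bounds is optimal.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] Consider any Bayesian model in which $X_0\le2$ and $X_i\in\{1,2\}$ for $i\ge1$ under every $P_\theta$, and $\frac14\le Q(X_i=2\mid\cF_i)\le\frac34$ for $i\ge1$. If $0\le u<v-1$ and $I(v)<\infty$, then
\[
\int_u^v\Pi(y)\,dy\ge\frac{3}{64}\bigl(I(v-1)-I(u)\bigr).
\]
\item[(b)] For every $\ell\ge14$ and every randomized rule $\tau$ there is a stationary renewal street $P$, with all gaps at most $2$, such that $\E_P|\tau-\ell|-V_P(\ell)\ge 1/(2048\,\ell)$.
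\item[(c)] For every $\ell\ge14$ and every randomized rule $\tau$ there is a stationary street $P$, with all gaps at most $2$, such that $\E_P|\tau-\ell|-V_P(\ell)\ge1/384$.
\end{enumerate}
\end{thm}

Section~\ref{sec:agg} shows how to aggregate families of rules. Section~\ref{sec:info} deduces Theorem~\ref{thm:main} and its corollaries. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower} and Theorem~\ref{thm:free} in Section~\ref{sec:free}. We first comment on the assumptions and give examples.

\begin{rem}\label{rem:G}
Condition \eqref{G} holds if all gaps are at most $D$. It also holds if the lots have a conditional intensity of at least $1/D$. This covers Poisson and Cox processes with intensity at least $1/D$, and self-exciting processes with such a base rate. After integration over events in $\cF_i$ the condition is linear in $P$, so it is inherited by mixtures.

Under \eqref{G} an optimal family exists. Indeed, it suffices to consider rules $\tau\le\sigma_y$, whose costs have an integrable bound (Lemma~\ref{lem:local}). The first lot at which the cost meets its Snell envelope is then optimal. The envelope has a version that is $1$-Lipschitz in $y$, which gives measurability. Similarly, $\theta\mapsto V_{P_\theta}(y)$ is measurable, because the infimum can be restricted to countably many rules, built from countable algebras generating the $\cF_i$.
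\end{rem}

\begin{rem}\label{rem:sqrt}
Without stationarity the integration over targets is essential. Let $T_1=1$, let $X_1\in\{1,2\}$ with $P_\theta(X_1=2)=\theta$, and let all later gaps be $1$. Suppose that $\theta=\frac12\pm\delta$ with equal probabilities. For $y=\frac74$ the first lot costs $\frac34$, and the second has expected cost $\frac34\pm\delta$. Hence $\Pi(\frac74)=\delta/2$, whereas $I(t)\le4\delta^2$ for all $t$.
\end{rem}

\begin{exa}[Hidden congestion]
Let the lots arrive with an intensity that depends on an unobserved stationary Markov chain with $k$ states. Suppose that the $d=k^2$ intensities and switching rates are unknown and lie in $[1/D,M]$. For $\ell\ge1$ the relative entropy of $P_\theta$ with respect to $P_{\theta'}$ on $\cG_\ell$ is $O(\ell\,|\theta-\theta'|^2)$, since this holds even if the chain is observed. Let $Q$ be the uniform mixture over a grid of mesh $\ell^{-1/2}$. Then $K(\ell)\le\frac d2\log\ell+O(1)$ uniformly in $\theta$. Corollary~\ref{cor:uniform} yields one rule with
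\[
\E_\theta|\tau-\ell|\le V_{P_\theta}(\ell/2)+9D^2\,\frac{d\log\ell+C}{\ell}\qquad\text{for all }\theta,
\]
where $C$ depends on $k$, $D$ and $M$. The benchmark is the optimal rule of a driver who knows $\theta$ and filters the hidden state. Identifiability of $\theta$ is not needed.
\end{exa}

\begin{exa}[Robustness of the classical rule]
Let $Q$ be Poisson with intensity $\lambda\ge1/D$. Its optimal threshold is $(\log2)/\lambda$. Dividing the bound of Theorem~\ref{thm:main} by $v$ shows that on every stationary street $P$ satisfying \eqref{G},
\[
\E_P\Bigl|R-\frac{\log 2}{\lambda}\Bigr|-\lim_{y\to\infty}V_P(y)\le9D^2\liminf_{v\to\infty}\frac{K(v)}v .
\]
\end{exa}

\begin{exa}[The gamma prior]
The model of \cite{ABT} does not satisfy \eqref{G}, since the intensity can be arbitrarily small. Theorem~\ref{thm:free} applies conditionally on the intensity and gives $\Pi(\ell)\le1000\,\E_Q[(R\wedge\ell)^2]/\ell$. If the prior has shape $\alpha>1$, then $Q(R>r)$ decays like $r^{-\alpha}$. So $\Pi(\ell)$ is $O(1/\ell)$ for $\alpha>2$, $O(\ell^{-1}\log\ell)$ for $\alpha=2$, and $O(\ell^{1-\alpha})$ for $1<\alpha<2$. One rule achieves these bounds for all such priors.
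\end{exa}

\section{Aggregation of stopping rules}\label{sec:agg}

Fix an interval of targets $J=[u,v]$ with $0\le u<v$. The \emph{total cost} of a family $(\tau_y)_{y\in J}$ is
\[
L=\int_J|\tau_y-y|\,dy .
\]
We call the family \emph{local} if $y-D<\tau_y\le\sigma_y$ for all $y\in J$. The aim of this section is the following result.

\begin{prop}\label{prop:agg}
Let $(\tau_y^k)_{y\in J}$ be countably many local families with total costs $L^k$. Let $\pi_k>0$ be weights with sum $1$, and put $\eta=1/(9D^2)$. There is a family whose total cost $\hat L$ satisfies, on every street with \eqref{G},
\[
\E\hat L\le \E\Bigl[-\frac1\eta\log\sum_k\pi_k\,e^{-\eta L^k}\Bigr].
\]
In particular, $\E\hat L\le\E L^k+9D^2\log(1/\pi_k)$ for every $k$.
\end{prop}

The proof needs three lemmas. The first shows that nothing is lost by using local families. The \emph{localization} of a rule $\tau$ for the target $y$ equals $\sigma_y$ on $\{\tau\le y-D\}\cup\{\tau>\sigma_y\}$ and $\tau$ elsewhere. It is again a rule.

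\begin{lemm}\label{lem:local}
Let $P$ satisfy \eqref{G}. Then $\E\sigma_y\le y+D$ for $y\ge0$, and localization does not increase the expected cost. For all but countably many $y$, every optimal rule a.s.\ equals its localization. For every $\varepsilon>0$ there is a local family with $\E|\tau_y-y|\le V_P(y)+\varepsilon$ on $J$.
\end{lemm}

\begin{proof}
By passing to regular conditional distributions, we may use \eqref{G} with an $\cF_i$-measurable $a$. Let $B\in\cF_i$ be an event on which $T_i\le y$. Then
\begin{align*}
\E[\sigma_y-y;B]&=\sum_{j\ge i}\E\bigl[(X_j-(y-T_j))^+;B,\,T_j\le y\bigr]\\
&\le D\sum_{j\ge i}P(B,\,T_j\le y<T_{j+1})=D\,P(B).
\end{align*}
The case $i=0$ bounds $\E\sigma_y$. Taking $B=\{\tau=T_i\le y-D\}$ shows that the change on $\{\tau\le y-D\}$ does not increase the expected cost. It lowers the cost strictly if $P(\tau<y-D)>0$. On $\{\tau>\sigma_y\}$ the cost decreases strictly on every path. Only countably many points $y-D$ are lots with positive probability, which proves the claim on optimal rules.

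Finally, $V_P$ and the cost of each rule are $1$-Lipschitz in $y$. So we may choose nearly optimal rules on a fine finite grid, use each on its grid cell, and localize.
\end{proof}

The \emph{staircase} of a family $(\tau_y)_{y\in J}$ is
\[
Y_i=u+\operatorname{Leb}\{y\in J:\tau_y\le T_i\},\qquad i\ge0.
\]
It is adapted and non-decreasing, takes values in $J$, and starts at $Y_0=u$. For any $J$-valued sequence $(Y_i)$ that equals $v$ as soon as $T_i>v$, we put $Y(x)=Y_i$ for $x\in[T_i,T_{i+1})$ and define
\[
\cA(Y)=\int_0^\infty|Y(x)-\bar x|\,dx,
\]
where $\bar x$ is the point of $J$ closest to $x$. The loss of a gap of length $X$ is
\[
\varphi(X,b)=\int_0^X|b-a|\,da .
\]
As a function of $b$ it is convex, continuously differentiable and $X$-Lipschitz, with
\begin{equation}\label{eq:phi}
\partial_b\varphi(X,b)=X-2(X-b)^+,\qquad b\ge0.
\end{equation}
Since $|Y(x)-\bar x|=|Y(x)-x|-|x-\bar x|$, any two such sequences satisfy
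\begin{equation}\label{eq:diff}
\cA(Y)-\cA(Y')=\sum_{i\ge0}\bigl(\varphi(X_i,Y_i-T_i)-\varphi(X_i,Y_i'-T_i)\bigr).
\end{equation}

\begin{lemm}\label{lem:area}
A local family with staircase $Y$ has total cost $L\ge\cA(Y)$. Conversely, let $Y$ be adapted, non-decreasing and $J$-valued, with $Y_0=u$ and with $Y_i=v$ whenever $T_i>v$. Then stopping at the first lot $T_i$ with $Y_i\ge y$ defines a family with $L=\cA(Y)$.
\end{lemm}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{eq:fubini}
L=\int_0^\infty\!\!\int_J\bigl|\one_{\{\tau_y\le x\}}-\one_{\{y\le x\}}\bigr|\,dy\,dx .
\end{equation}
The two indicators have integrals $Y(x)-u$ and $\bar x-u$ over $J$. So the inner integral is at least $|Y(x)-\bar x|$. In the second statement both are a.e.\ indicators of initial segments of $J$, and equality holds.
\end{proof}

The next lemma is the core of the argument. For a probability measure $\rho$ on $[0,1]$ define the soft minimum
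\[
z(\rho)=-\log\int e^{-b}\rho(db)\in[0,1].
\]

\begin{lemm}\label{lem:gap}
Let $X>0$ be a random variable with $\E(X-a)^+\le P(X>a)$ for all $a\ge0$, and let $\eta=\frac19$. Let $\rho$ be a probability measure on $[0,1]$, and let $\rho^X$ be the probability measure proportional to $e^{-\eta\varphi(X,b)}\rho(db)$. Then
\[
\xi=\varphi(X,z(\rho))+\frac1\eta\log\int e^{-\eta\varphi(X,b)}\rho(db)+\bigl(z(\rho)-z(\rho^X)\bigr)^+
\]
satisfies $\E\xi\le0$ and $\E|\xi|\le2\,\E X$.
\end{lemm}

\begin{proof}
Put $\mu=\E X$ and $H(a)=\E(X-a)^+$. The assumption says that $H\le-H'$ a.e., so $e^aH(a)$ is non-increasing. In particular $H(a)\le\mu e^{-a}$, and therefore
\begin{equation}\label{eq:mgf}
\E[e^{\eta X}-1-\eta X]=\eta^2\int_0^\infty e^{\eta a}H(a)\,da\le\frac{\eta\mu}8,\qquad \E[e^{\eta X}-1]\le\frac\mu8 .
\end{equation}
Let $\bar b$ and $\gamma$ be the mean and the variance of $\rho$. For $s,r\ge0$ define
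\[
\kappa(s,r)=\log\int e^{-s\varphi(X,b)-rb}\rho(db).
\]
The second derivatives of $\kappa$ are the variances and the covariance of $\varphi(X,b)$ and $b$ under the tilted measure. The density of this measure with respect to $\rho$ lies between $e^{-sX-r}$ and $e^{sX+r}$. Hence the tilted variance of $b$ lies between $\gamma e^{-sX-r}$ and $\gamma e^{sX+r}$. As $\varphi(X,\cdot)$ is $X$-Lipschitz, we obtain
\begin{equation}\label{eq:kappa}
\kappa_{rr}(0,r)\ge\gamma e^{-r},\qquad \kappa_{ss}(s,0)\le\gamma X^2e^{sX},\qquad |\kappa_{sr}(s,r)|\le\gamma Xe^{sX+r}.
\end{equation}

\emph{The gain from the soft minimum.} Let $F(b)=\E\varphi(X,b)-\mu b$. By \eqref{eq:phi}, $F'=-2H$. The derivative of $p\mapsto F(-\log p)$ at $p=e^{-b}$ is $2e^bH(b)$, which is non-decreasing in $p$. Thus $F(b)$ is a convex function of $e^{-b}$, and Jensen's inequality gives $F(z(\rho))\le\int F\,d\rho$. Moreover, by Taylor's formula,
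\[
\bar b-z(\rho)=\int_0^1(1-r)\,\kappa_{rr}(0,r)\,dr\ge\frac\gamma e .
\]
Together these give
\begin{equation}\label{eq:gain}
\E\varphi(X,z(\rho))\le\E\int\varphi(X,b)\rho(db)-\frac{\mu\gamma}e .
\end{equation}

\emph{The cost of exponential weighting.} By Taylor's formula and \eqref{eq:kappa},
\begin{equation}\label{eq:mix}
\int\varphi(X,b)\rho(db)+\frac{\kappa(\eta,0)}\eta
=\frac1\eta\int_0^\eta(\eta-s)\,\kappa_{ss}(s,0)\,ds
\le\frac\gamma\eta\,(e^{\eta X}-1-\eta X).
\end{equation}

\emph{The movement of the soft minimum.} We have $z(\rho)=\kappa(0,0)-\kappa(0,1)$ and $z(\rho^X)=\kappa(\eta,0)-\kappa(\eta,1)$. Hence
\begin{equation}\label{eq:move}
|z(\rho)-z(\rho^X)|=\Bigl|\int_0^\eta\!\!\int_0^1\kappa_{sr}\,dr\,ds\Bigr|\le\gamma\,(e-1)(e^{\eta X}-1).
\end{equation}

We add \eqref{eq:gain} and the expectations of \eqref{eq:mix} and \eqref{eq:move}. With \eqref{eq:mgf} this yields
\[
\E\xi\le\mu\gamma\Bigl(-\frac1e+\frac18+\frac{e-1}8\Bigr)\le0,
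\]
because $e^2<8$. Finally, the sum of the first two terms of $\xi$ has absolute value at most $X$, and the third term has mean at most $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agg}]
Total costs scale with the square of the unit of length, so we may assume $D=1$. The $L^k$ are bounded by the integrable variable $(v-u)(1+\sigma_v)$.

Let $Y^k$ be the staircases. Call an index $i\ge1$ \emph{active} if $u-1<T_i\le v$. By locality, $Y_i^k=u$ if $i=0$ or $T_i\le u-1$, and $Y_i^k=v$ if $T_i>v$. If $i$ is active, then every $y\in J$ with $y<T_i$ has $\tau_y^k\le T_i$, and no $y\ge T_i+1$ has. Hence $b_i^k:=Y_i^k-T_i\in[0,1]$.

\emph{Construction.} At the lot $T_i$ give the family $k$ the weight proportional to
\[
\pi_k\exp\Bigl(-\eta\sum_{j<i,\ j\text{ active}}\varphi(X_j,b_j^k)\Bigr).
\]
For active $i$ let $\rho_i$ be the distribution of $b_i^k$ under these weights, and put $Z_i=T_i+z(\rho_i)$. This is the soft minimum of the $Y_i^k$, so it lies in $J\cap[T_i,T_i+1]$. For the other $i$ let $Z_i$ be the common value of the $Y_i^k$.

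The sequence $Z$ is adapted, but it need not be monotone. We therefore put $\hat Y_i=\max_{j\le i}Z_j$ and use the family that Lemma~\ref{lem:area} associates with $\hat Y$. Thus $\hat L=\cA(\hat Y)$.

\emph{The cost of monotonicity.} Let $d_i=(Z_i-Z_{i+1})^+$. It vanishes unless $i$ is active. Since $Y_{i+1}^k\ge Y_i^k$ for all $k$, we have $Z_{i+1}\ge T_i+z(\rho_i^{X_i})$ for active $i$. Hence
\begin{equation}\label{eq:drop}
d_i\le\bigl(z(\rho_i)-z(\rho_i^{X_i})\bigr)^+ .
\end{equation}
We claim that for all $x\ge0$
\begin{equation}\label{eq:repair}
|\hat Y(x)-x|-|Z(x)-x|\le\sum_m d_m\one_{\{T_m\le x<T_m+1\}} .
\end{equation}
Let $x\in[T_i,T_{i+1})$. The left side is positive only if $\hat Y_i>\max\{Z_i,x\}$. In that case $\hat Y_i=Z_j$ for an active $j<i$, and the left side is at most $Z_j-Z_i\le\sum_{j\le m<i}d_m$. Every $m$ in this sum satisfies $T_m\le x<Z_j\le T_m+1$. This proves \eqref{eq:repair}. Integrating over $x$ gives
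\begin{equation}\label{eq:repair2}
\cA(\hat Y)\le\cA(Z)+\sum_i d_i .
\end{equation}

\emph{Summation.} The normalizing constants of the weights telescope. With \eqref{eq:diff} we get
\[
\cA(Z)+\frac1\eta\log\sum_k\pi_ke^{-\eta\cA(Y^k)}
=\sum_{i\text{ active}}\Bigl(\varphi(X_i,z(\rho_i))+\frac1\eta\log\int e^{-\eta\varphi(X_i,b)}\rho_i(db)\Bigr).
\]
Let $\xi_i$ be the variable of Lemma~\ref{lem:gap} for $X_i$ and $\rho_i$. By \eqref{eq:drop}, \eqref{eq:repair2} and $\cA(Y^k)\le L^k$,
\[
\hat L+\frac1\eta\log\sum_k\pi_ke^{-\eta L^k}\le\sum_{i\text{ active}}\xi_i .
\]
Both $\rho_i$ and the event that $i$ is active are $\cF_i$-measurable. So Lemma~\ref{lem:gap} applies conditionally on $\cF_i$. It gives
\[
\E\sum_{i\text{ active}}|\xi_i|\le2\,\E\sum_{i\text{ active}}X_i\le2\,\E\sigma_v<\infty .
\]
We may therefore take expectations term by term, and each term has non-positive mean.
\end{proof}

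\section{The information bound}\label{sec:info}

An optimal family cannot be improved by aggregating it with another family. This forces an exponential inequality.

\begin{lemm}\label{lem:exp}
Let $Q$ satisfy \eqref{G} and let $\eta=1/(9D^2)$. Let $L^*$ and $L$ be the total costs of two local families, and suppose that $\E_QL^*=\int_JV_Q(y)\,dy$. Then
\[
\E_Q\bigl[e^{\eta(L^*-L)}\mid\cG_{u-D}\bigr]\le1 .
\]
\end{lemm}

\begin{proof}
Put $W=e^{\eta(L^*-L)}$. Apply Proposition~\ref{prop:agg} to the two families with weights $1-p$ and $p$. Since $\E_Q\hat L\ge\int_JV_Q(y)\,dy=\E_QL^*$, we obtain
\[
\E_Q\log(1-p+pW)\le0 .
\]
For $p\le\frac12$ the variable $p^{-1}\log(1-p+pW)$ is at least $-2$, and it tends to $W-1$ as $p\downarrow0$. By Fatou's lemma, $\E_QW\le1$.

No rule of a local family stops before $\sigma_{u-D}$. For $B\in\cG_{u-D}$ we thus get a local family by following the second family on $B$ and the first one on $B^c$. For this family the inequality just proved reads $\E_Q[W;B]+Q(B^c)\le1$. This is the claim.
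\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $K(v)<\infty$, the measure $P$ has densities $f_0$ on $\cG_{u-D}$ and $f_1$ on $\cG_v$ with respect to $Q$. For $y\in J$, the event that $\tau_y^*$ differs from its localization belongs to $\cG_v$. By Lemma~\ref{lem:local} it is $Q$-null, and hence $P$-null, for a.e.\ $y$. So we may assume that $(\tau_y^*)$ is local. Let $L^*$ be its total cost, and let $L$ be the total cost of any local family.

The variable $W=e^{\eta(L^*-L)}$ is $\cG_v$-measurable. Jensen's inequality and Lemma~\ref{lem:exp} give
\[
\eta\,\E_P[L^*-L]+K(u-D)-K(v)=\E_P\log\frac{Wf_0}{f_1}\le\log\E_Q[Wf_0]\le\log\E_Qf_0=0 .
\]
By Lemma~\ref{lem:local}, applied to $P$, we can choose $\E_PL$ arbitrarily close to $\int_JV_P(y)\,dy$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:bayes} and \ref{cor:uniform}]
The mixture $Q=\int P_\theta\,\pi(d\theta)$ satisfies \eqref{G}. Apply Theorem~\ref{thm:main} to $P_\theta$ and $Q$, and integrate with respect to $\pi$. This gives \eqref{eq:bayes}. In the stationary case $V_Q$ and $\bar V$ are non-increasing, so \eqref{eq:point} follows from \eqref{eq:bayes} with $[u,v]=[\ell-h,\ell]$.

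For Corollary~\ref{cor:uniform}, draw $y$ uniformly from $[\ell-h,\ell]$, treat $\ell-y$ as the start of the street, and apply the $Q$-optimal rule $\tau_y^*$. If $P$ is stationary, then the expected cost is $h^{-1}\int_{\ell-h}^\ell\E_P|\tau_y^*-y|\,dy$. Now use Theorem~\ref{thm:main} and $V_P(y)\le V_P(\ell-h)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section all streets satisfy $X_0\le2$ and $1\le X_i\le2$ for $i\ge1$. Thus \eqref{G} holds with $D=2$. On such streets parking amounts to predicting the next gap in mean square. In a Bayesian model we write $m_i^\theta=\E_\theta[X_i\mid\cF_i]$ and $m_i=\E_Q[X_i\mid\cF_i]$. The symbol $\E$ refers to the joint law of $\theta$ and the lots.

\begin{lemm}\label{lem:square}
For a.e.\ $y$, the first lot with $T_i+m_i^\theta/2\ge y$ is an optimal rule under $P_\theta$. Moreover,
\[
\int_u^v\Pi(y)\,dy\ge\frac14\,\E\sum_{i:\,u<T_i\le v-1}(m_i^\theta-m_i)^2 .
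\]
\end{lemm}

\begin{proof}
For $i\ge1$ and $b\in[0,1]$ we have $\varphi(X_i,b)=b^2-bX_i+X_i^2/2$. Hence the convex differentiable function $b\mapsto\E_\theta[\varphi(X_i,b)\mid\cF_i]$ equals $(b-m_i^\theta/2)^2$ on $[0,1]$, up to a term that does not depend on $b$. It is minimal at $m_i^\theta/2\in[\frac12,1]$.

Let $Y_0^\theta=u$, and for $i\ge1$ let $Y_i^\theta$ be the point of $J$ closest to $T_i+m_i^\theta/2$. This sequence is non-decreasing, because the gaps are at least $1$. Among staircases it minimizes the conditional expectation of every term in \eqref{eq:diff}. Lemmas~\ref{lem:local} and~\ref{lem:area} therefore give $\int_JV_{P_\theta}(y)\,dy=\E_\theta\cA(Y^\theta)$. As $J$ is arbitrary, the first claim follows.

In the same way $\int_JV_Q(y)\,dy=\E_Q\cA(Y)$, where $Y$ is defined with $m_i$ in place of $m_i^\theta$. So $\int_J\Pi(y)\,dy=\E[\cA(Y)-\cA(Y^\theta)]$. Expand this by \eqref{eq:diff}. Given $\theta$ and $\cF_i$, the $i$-th term has non-negative mean. This mean equals $(m_i^\theta-m_i)^2/4$ if $u<T_i\le v-1$.
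\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The conditional probabilities of $X_i=2$ under $P_\theta$ and $Q$ are $p_i=m_i^\theta-1$ and $q_i=m_i-1$. Let $\operatorname{kl}$ denote the relative entropy of two Bernoulli laws. By the chain rule,
\[
I(v-1)-I(u)=\E\sum_{i:\,u<T_i\le v-1}\operatorname{kl}(p_i,q_i).
\]
Since $\operatorname{kl}(p_i,q_i)\le(p_i-q_i)^2/(q_i(1-q_i))\le\frac{16}3(p_i-q_i)^2$, the claim follows from Lemma~\ref{lem:square}.

\medskip
In (b) and (c) we use finitely many stationary streets. In both cases $m_i^\theta$ is, for $i\ge3$, a fixed function of the two preceding gaps. By Lemma~\ref{lem:square}, stationarity and continuity, $V_{P_\theta}$ is then constant on $[6,\infty)$. So $\Pi$ is non-increasing there. For every randomized rule $\tau$ this gives
\begin{equation}\label{eq:minimax}
\max_\theta\bigl(\E_\theta|\tau-\ell|-V_{P_\theta}(\ell)\bigr)\ge\Pi(\ell)\ge\frac1{4\ell}\,\E\sum_{i:\,\ell<T_i\le2\ell-1}(m_i^\theta-m_i)^2 .
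\end{equation}

(b) Let $P_\theta$ be the stationary renewal street whose gaps are $2$ with probability $\theta$ and $1$ otherwise. Let $\theta=\frac12\pm\delta$ with equal probabilities, where $\delta^2=1/(64\ell)$. Then $m_i^\theta-m_i=\theta-q_i$, where $q_i=\E[\theta\mid\cF_i]$ is a martingale with $q_0=\frac12$.

The density of $T_1$ is $1/(1+\theta)$ on $(0,1)$ and $\theta/(1+\theta)$ on $(1,2)$. Bayes' formula gives $|q_1-q_0|\le2\delta^2$, and for $i\ge1$
\[
|q_{i+1}-q_i|\le\frac{\operatorname{Var}(\theta\mid\cF_i)}{q_i\wedge(1-q_i)}\le4\delta^2 .
\]
With $n=\lfloor2\ell\rfloor$ it follows that
\[
\E(\theta-q_n)^2=\delta^2-\E(q_n-q_0)^2\ge\delta^2-16n\delta^4\ge\delta^2/2 .
\]
The sum in \eqref{eq:minimax} has at least $\ell/4$ terms, all with $i\le n$. For $i\le n$ and $B\in\cF_i$ we have $\E[(\theta-q_i)^2;B]\ge\E[(\theta-q_n)^2;B]$. So the expected sum is at least $\ell\delta^2/8=1/512$, which proves (b).

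(c) Choose a finite set of at least $2\ell$ labels in $(1,\frac32)$. Let $\theta$ be a uniformly chosen map from the labels to $\{1,2\}$. Build the street from blocks of four gaps
\[
U,\quad 3-U,\quad\theta(U),\quad3-\theta(U),
\]
with independent uniform labels $U$. Each block has length $6$, so a uniform shift makes the street stationary. Any two consecutive gaps reveal the position within the block, and hence determine $m_i^\theta$ for the next gap.

At least $(\ell-1)/6-1\ge\ell/12$ blocks have their third gap beginning in $(\ell,2\ell-1]$. Each is preceded by at most $\ell$ blocks that meet $(0,\infty)$. With probability at least $\frac12$ its label $U$ occurs in none of these. On this event, condition on the shift, on all labels, and on the values of $\theta$ at labels other than $U$. For the third gap of the block this determines $m_i$, while $m_i^\theta=\theta(U)$ is still uniform on $\{1,2\}$. So the conditional mean of $(m_i^\theta-m_i)^2$ is at least $\frac14$. The expected sum in \eqref{eq:minimax} is therefore at least $\ell/96$, which proves (c).
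\end{proof}

\section{A comparison with threshold rules}\label{sec:free}

In this section we prove Theorem~\ref{thm:free}. The first two lemmas hold for every sequence of lots. Stationarity enters only at the end. Let $b_i$ be given by \eqref{eq:median}, and put
\[
h_i=\frac1{T_i}\sum_{j<i}X_j^2,\qquad i\ge1.
\]

\begin{lemm}\label{lem:stable}
The sequence $(T_i+b_i)_{i\ge1}$ is non-decreasing. For all $i\ge1$,
\[
b_i\le2h_{i+1}\qquad\text{and}\qquad T_{i+1}\,|b_{i+1}-b_i|\le64\,X_i\,h_{i+1}.
\]
\end{lemm}

\begin{proof}
Note that $h_i\le T_i$, and that $h_{i+1}$ is the average of $h_i$ and $X_i$ with weights $T_i$ and $X_i$. Distinguishing the cases $X_i\ge h_i$ and $X_i<h_i$, we see that $h_i\le2h_{i+1}$. With sums over $0\le j<i$, define
\begin{gather*}
M_i=\sum T_{j+1}X_j,\qquad U_i=\sum T_{j+1}X_j^2,\\
H_i(b)=\sum T_{j+1}(X_j-b)^+,\qquad k_i=\sum T_{j+1}\one_{\{X_j>b_i\}} .
\end{gather*}
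Then $H_i(b_i)=M_i/2\ge T_i^2/4$ and $U_i\le\min\{T_i^2h_i,\,T_iM_i\}$. From $(X-b)^+\le X^2/(4b)$ we get
\[
b_i\le\frac{U_i}{2M_i}\le\min\{h_i,\,T_i/2\}.
\]
In particular $b_i\le2h_{i+1}$.

We need two lower bounds on $k_i$:
\begin{equation}\label{eq:k}
k_i\ge\frac{T_i^2}{16h_i},\qquad k_i\ge\frac{T_i+b_i}2 .
\end{equation}
The first follows from the Cauchy--Schwarz inequality $H_i(b_i)^2\le k_iU_i$. For the second let $t\le k_i$ be the largest $T_{j+1}$ with $j<i$ and $X_j>b_i$. Then $T_i^2/4\le H_i(b_i)\le t(t-b_i)\le(t-b_i/2)^2$, so $t\ge(T_i+b_i)/2$.

Put $w=T_{i+1}X_i=M_{i+1}-M_i$. Note that $H_i$ decreases at rate at least $k_i$ on $[0,b_i]$.

Suppose that $b_{i+1}\ge b_i$. Then
\[
k_{i+1}(b_{i+1}-b_i)\le H_{i+1}(b_i)-H_{i+1}(b_{i+1})\le w/2 .
\]
By \eqref{eq:k}, $T_{i+1}(b_{i+1}-b_i)\le8X_ih_{i+1}$.

Suppose that $b_{i+1}<b_i$. Then
\begin{equation}\label{eq:down}
k_i(b_i-b_{i+1})\le H_i(b_{i+1})-H_i(b_i)\le w/2 .
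\end{equation}
Moreover $H_{i+1}(b_i)<M_{i+1}/2$, which means $(X_i-b_i)^+<X_i/2$. Hence $X_i<2b_i\le T_i$ and $T_{i+1}\le2T_i$. By \eqref{eq:k} and \eqref{eq:down},
\[
T_{i+1}(b_i-b_{i+1})\le32X_ih_i\le64X_ih_{i+1}.
\]
It remains to show that $b_i-b_{i+1}\le X_i$. This is clear if $X_i\ge b_i$. Otherwise $T_{i+1}\le T_i+b_i\le2k_i$, and it follows from \eqref{eq:down}.
\end{proof}

Fix $\beta\in[0,\ell]$, and let $\tau_y^\beta$ be the first lot with $T_i+\beta\ge y$. Let $n$ be the number of lots in $(0,\ell]$, and put $S=\sum_{j<n}X_j^3$.

\begin{lemm}\label{lem:path}
The difference $\Delta=\int_0^\ell y\,\bigl(|\tau_y^\circ-y|-|\tau_y^\beta-y|\bigr)\,dy$ satisfies
\[
\Delta\le154\,S+4\ell\beta^2+\frac\ell2(\ell-T_n)^2+\ell\beta X_n\one_{\{n\ge1\}} .
\]
\end{lemm}

\begin{proof}
If $n=0$, then $\Delta=0$. Let $n\ge1$. The weighted Hardy inequality \cite{Cop} states that for positive numbers $\lambda_j$ and $a_j$,
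\[
\sum_j\lambda_j\Bigl(\frac{\lambda_0a_0+\dots+\lambda_ja_j}{\lambda_0+\dots+\lambda_j}\Bigr)^2\le4\sum_j\lambda_ja_j^2 .
\]
We apply it with $\lambda_j=a_j=X_j$ and then use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:hardy}
\sum_{j<n}X_jh_{j+1}^2\le4S,\qquad\sum_{j<n}X_j^2h_{j+1}\le2S .
\end{equation}

Let $\omega(y)=y\one_{\{y\le\ell\}}$ and $g_i(r)=\partial_b\varphi(X_i,r)$. We use \eqref{eq:fubini} with $\omega(y)\,dy$ in place of $dy$. For $i\ge1$ and $x\in[T_i,T_{i+1})$, Lemma~\ref{lem:stable} shows that $\tau_y^\circ\le x$ if and only if $y\le T_i+b_i$. The same holds for $\tau_y^\beta$ with $\beta$ in place of $b_i$. So the contribution of this gap is the value at $r=b_i$, or at $r=\beta$, of
\[
\int_{T_i}^{T_{i+1}}\!\!\int_0^\infty\omega(y)\,\bigl|\one_{\{y\le T_i+r\}}-\one_{\{y\le x\}}\bigr|\,dy\,dx .
\]
This is Lipschitz in $r$, with derivative $\omega(T_i+r)g_i(r)$ a.e. The gap $[0,T_1)$ contributes equally to both families. Therefore
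\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=1}^n\int_\beta^{b_i}\omega(T_i+r)\,g_i(r)\,dr .
\end{equation}

We have $-X_n\le g_n(r)\le r$, and $\omega(T_n+r)$ vanishes for $r>\ell-T_n$. So the term $i=n$ is at most $\frac\ell2(\ell-T_n)^2+\ell\beta X_n$. For $1\le i<n$ we write
\[
\omega(T_i+r)=T_{i+1}+(r-X_i)-(T_i+r)\one_{\{T_i+r>\ell\}},
\]
and denote the three resulting parts of \eqref{eq:Delta} by $\Delta_1$, $\Delta_2$ and $\Delta_3$.

By \eqref{eq:median} and \eqref{eq:phi}, $b_{i+1}$ minimizes $\sum_{j\le i}T_{j+1}\varphi(X_j,\cdot)$. Induction on the number of terms gives the be-the-leader inequality
\[
\sum_{i=0}^{n-1}T_{i+1}\varphi(X_i,b_{i+1})\le\sum_{i=0}^{n-1}T_{i+1}\varphi(X_i,\beta).
\]
Also $T_1\varphi(X_0,\beta)\le X_0^3/2+X_0^2\beta\le S+\ell\beta^2/2$. With Lemma~\ref{lem:stable} and \eqref{eq:hardy} we obtain
\begin{align*}
\Delta_1&=\sum_{i=1}^{n-1}T_{i+1}\bigl(\varphi(X_i,b_i)-\varphi(X_i,\beta)\bigr)\\
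&\le\sum_{i=1}^{n-1}T_{i+1}X_i|b_{i+1}-b_i|+T_1\varphi(X_0,\beta)\le129\,S+\tfrac12\ell\beta^2 .
\end{align*}

Let $B_i=\max\{b_i,\beta\}$, so that $B_i^2\le4h_{i+1}^2+\beta^2$. As $|g_i|\le X_i$, the $i$-th term of $\Delta_2$ is at most
\[
X_iB_i(X_i+B_i)\le\tfrac12X_i^3+\tfrac32X_iB_i^2 .
\]
By \eqref{eq:hardy}, $\Delta_2\le25\,S+\frac32\ell\beta^2$.

If $i<n$ and $T_i+r>\ell$, then $r>X_i$ and $g_i(r)=X_i$. So the $i$-th term of $\Delta_3$ is positive only if $b_i<\beta$ and $T_i>\ell-\beta$. In that case it is at most $2\ell\beta X_i$. These gaps have total length at most $\beta$, and hence $\Delta_3\le2\ell\beta^2$. Adding the estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Put $s^2=\E[(R\wedge\ell)^2]$. Let $\beta$ be the minimum of $\ell$ and a median of $R$. It minimizes $\E|R-\beta|$ on $[0,\ell]$. Since $P(R\wedge\ell\ge\beta)\ge\frac12$, we have $\beta^2\le2s^2$.

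By stationarity, a fixed point is a.s.\ not a lot, and an interval of length $r$ contains no lot with probability $P(R>r)$. Let $a(x)$ be the distance from $x$ back to the last of the points $T_0,T_1,\dots$ in $[0,x]$. Then $a(x)$ has the law of $R\wedge x$. Since $S=3\int_0^{T_n}a(x)^2dx$ and $\ell-T_n=a(\ell)$, we get
\[
\E S\le3\ell s^2,\qquad\E(\ell-T_n)^2=s^2 .
\]
Moreover $X_n=a(\ell)+(\sigma_\ell-\ell)$, and
\[
\E[\sigma_\ell-\ell;\,n\ge1]=\int_0^\infty\bigl(P(R>r)-P(R>r+\ell)\bigr)\,dr=\E[R\wedge\ell]\le s .
\]
Hence $\E[X_n;\,n\ge1]\le2s$. Lemma~\ref{lem:path} now gives
\[
\E\Delta\le\bigl(462+8+\tfrac12+2\sqrt2\bigr)\ell s^2\le474\,\ell s^2 .
\]
For the threshold family,
\[
\E|\tau_y^\beta-y|=\E|R-(\beta\wedge y)|\le\E|R-\beta|+(\beta-y)^+,
\]
and $\int_0^\ell y(\beta-y)^+dy=\beta^3/6\le\ell s^2$. By stationarity, the weighted median rule therefore has expected cost
\[
\frac2{\ell^2}\int_0^\ell y\,\E|\tau_y^\circ-y|\,dy\le\E|R-\beta|+\frac{950\,s^2}\ell .
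\]

Finally, consider a stationary renewal street with generic gap $X$, so that $P(R>r)=\E(X-r)^+/\E X$. At a lot at distance $r$ before the target, stopping is at least as good as taking the next lot if and only if
\[
r\le\E|X-r|=r-\E X+2\,\E(X-r)^+ .
\]
This is the condition $P(R>r)\ge\frac12$. Once it holds, it holds at all later lots before the target, and beyond the target it is best to stop at once. The problem is thus monotone, and it ends at $\sigma_\ell$ with an integrable bound on the costs. So the one-step-look-ahead rule is optimal \cite[Chapter~5]{Fer}. It is the threshold rule with parameter $\beta$.
\end{proof}

\end{document}
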